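\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\V}{\mathbb{V}}
\newcommand{\n}{{\sim}}
\newcommand{\ord}{\mathit{order}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\Der}{\mathit{Der}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\sqa}{\sqsubseteq_\alpha}
\newcommand{\eqb}{=_{<\alpha}}
\newcommand{\ctrue}{\mathsf{true}}
\newcommand{\cfalse}{\mathsf{false}}
\newcommand{\fix}{\mathsf{fix}}
\newcommand{\lift}{\mathsf{lift}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
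\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\cut}{{\upharpoonright}}

\title{Minimum Model Semantics for Type-Free Extensional\\
Logic Programming with Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extensional semantics for higher-order logic programs with negation have so far relied on
simple types. We show that the types of predicates can be dropped. In our language any
predicate may be applied to any other, itself included, and quantifiers range over all
predicates. We construct a universe in which a predicate is determined by its
infinite-valued extension and every program has a minimum model. If suitable infinitary
connectives are admitted, the typed semantics of Charalambidis, \'Esik and Rondogiannis is
recovered exactly, with types as definable retracts. Three further results assume an
infinite Herbrand universe and truth values indexed by the countable ordinals. First, with
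only the usual connectives, a single first-order program evaluates all type-free programs.
Second, for the same language, every computable transformation of expressions that respects
infinite-valued extensions is $\alpha$-monotonic for all $\alpha$. This derives the condition
that the typed semantics postulates. Third, with one additional connective, every extensional
three-valued property that a program computes from the source code of a predicate can be
computed from the predicate itself.
\end{abstract}

\section{Introduction}

A higher-order logic programming language is called \emph{extensional} if the behavior of a
predicate, when it is passed as an argument, depends only on what the predicate is true
of~\cite{Wadge91,Bezem99,CHRW13}. Consider the following program, which defines inclusion
between relations:
\[
\begin{array}{l}
\texttt{subset(Q,R):-not escapes(Q,R).}\\
\texttt{escapes(Q,R):-Q,not R.}\\
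\texttt{escapes(Q,R):-escapes(Q(X),R(X)).}
\end{array}
\]
The last clause supplies both relations with one more argument, so the same definition
serves every arity. Nothing in the program looks at the names of \texttt{Q} and \texttt{R},
and one expects it to be extensional. One also expects it to need a minimum model: the
recursion never ends, and \texttt{subset} can succeed only because unfounded atoms are false.

The existing extensional semantics give no meaning to this program, because \texttt{Q} and
\texttt{Q(X)} would need to have the same simple type. The first extensional semantics for
negation is due to Charalambidis, \'Esik and Rondogiannis~\cite{CER14}. It uses the
infinite-valued logic of~\cite{RW05}, and it interprets each predicate type, by recursion on
types, as a space of functions that are $\alpha$-monotonic for all ordinals $\alpha$. Later
proposals are based on ground instantiation~\cite{RS18}, on approximation fixpoint
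theory~\cite{CRS18,BCC24} and on equilibrium logic~\cite{CCKR26}. All of them are simply
typed. HiLog~\cite{CKW93} has no types and has a well-founded semantics~\cite{Ross94}, but it
is intensional.

One may therefore ask which of the two ingredients of~\cite{CER14}, types and
$\alpha$-monotonicity, extensional negation really requires. The contributions of this paper
answer that question:
\begin{itemize}
\item \emph{Types are not required.} We keep only the distinction between individuals and
predicates, and we construct a universe that is extensional in the infinite-valued sense and
over which every program has a minimum model (Theorems~\ref{ext} and~\ref{min}). The
construction allows any set of connectives that are $\alpha$-monotonic for all $\alpha$. With
enough of them it contains the whole semantics of~\cite{CER14} (Theorem~\ref{embed}). With
only the usual ones it reduces to the semantics of one first-order program
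(Theorem~\ref{fo}).

\item \emph{$\alpha$-monotonicity is required.} For the language with the usual connectives,
every computable operation on source code that respects infinite-valued extensions is
$\alpha$-monotonic for all $\alpha$ (Theorem~\ref{converse}). Moreover, once a connective for
comparing truth values is added, access to source code yields no new extensional
three-valued property at all (Theorem~\ref{definable}).
\end{itemize}
Theorems~\ref{fo}--\ref{definable} assume that the Herbrand universe is infinite and that the
truth values are indexed by the countable ordinals.

Several of our tools have earlier sources. Evaluating a ground instantiation and then proving
it extensional is Bezem's method~\cite{Bezem99}. Rondogiannis and Symeonidou~\cite{RS18}
extended it to typed programs with negation, and theirs is the closest result to
Theorem~\ref{ext}. Our replacement argument is related to Milner's context
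lemma~\cite{Milner77} and to the consistency proofs for comprehension with extensionality of
Brady~\cite{Brady71} and of Hinnion and Libert~\cite{HL03}; see also~\cite{FLO17}. Those
set theories are type-free, but they do not treat negation as failure. The view of types as
retracts is Scott's~\cite{Scott76}, and Park~\cite{Park76} showed that Curry's combinator
computes least fixed points in Scott's models. Theorem~\ref{converse} is modeled on the
theorem of Myhill and Shepherdson~\cite{MS55} that effective operations on partial recursive
functions are monotonic and continuous.

Section~\ref{overview} describes the ideas informally, and
Sections~\ref{prelim}--\ref{paradoxes} give the definitions and results. The appendices
contain the proofs.

\section{An Intuitive Overview of the Construction}\label{overview}

The truth values of~\cite{RW05} form a chain
\[
F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0 .
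\]
It helps to read $T_\alpha$ and $F_\alpha$ as verdicts reached at stage $\alpha$, and $0$ as
the absence of a verdict. Negation reverses a verdict one stage later. A function is
$\alpha$-monotonic for all $\alpha$ if its output at each stage depends arbitrarily on the
earlier stages of its input, monotonically on the current stage, and not at all on later ones.

Without types we cannot build function spaces one above the other. We start instead from the
closed expressions and regard each of them as a propositional atom. The evaluation rules
become clauses, such as
\[
(\lambda Q.E)\,a\ \leftarrow\ E[a/Q]
\qquad\text{and}\qquad
\exists Q\,E\ \leftarrow\ E[a/Q].
\]
The minimum model of these clauses gives a value to every closed expression. The
\emph{extension} of an expression is the table of its values on all finite lists of arguments.
Thus, as in HiLog, one object carries a relation of every arity.

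We then have to show that expressions with the same extension are interchangeable, even in a
computation that copies them infinitely often and applies the copies to each other. This is
done one stage at a time. The earlier stages are known to agree, and within the current stage
the computation is a monotone induction. The stages cannot be discarded. As observed
in~\cite{RS17}, the identity on propositions and double negation have the same three-valued
extension, although recursion through the first gives falsity and recursion through the
second gives $0$.

The converse is a diagonal argument. Suppose that an extensional operation reverses the order
of $E_0$ and $E_1$ at stage $\alpha$. We build an expression that submits its own code to the
operation and then behaves as $E_1$ if the answer looks like that for $E_0$, and as $E_0$
otherwise. The difficulty is one of timing. The imitation has to be exact, so the expression
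must read an answer given at stage $\alpha$ and react to it without losing a stage, also when
$\alpha$ is infinite.

\section{Tools from Non-Monotonic Fixed Point Theory}\label{prelim}

Fix a limit ordinal $\kappa$, and let $\V$ be the above chain with indices $\alpha<\kappa$.
The \emph{order} of $T_\alpha$ and of $F_\alpha$ is $\alpha$, and the order of $0$ is $\infty$.
Negation is given by $\n T_\alpha=F_{\alpha+1}$, $\n F_\alpha=T_{\alpha+1}$ and $\n0=0$. The
\emph{collapse} of a value is true, false or undefined according as the value is above, below
or equal to $0$.

\begin{definition}
For $x,y\in\V$ and $\alpha<\kappa$, we write $x\sqa y$ if either $x=y$, or both values have
order at least $\alpha$ and one of the following holds: $x=F_\alpha$, or $y=T_\alpha$, or both
orders exceed $\alpha$. We write $x=_\alpha y$ if $x\sqa y\sqa x$, and $x\eqb y$ if
$x=_\beta y$ for all $\beta<\alpha$.
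\end{definition}

So $x\eqb y$ iff $x=y$ or both orders are at least $\alpha$. The relation $\sqa$ is a preorder
contained in $\eqb$. These relations, and $\leq$, are extended pointwise to $\V^X$ for every
set $X$. For $f,g\in\V^X$ we write $f\sqsubseteq g$ if, for every $\alpha$, $f\eqb g$ implies
$f\sqa g$. This is the partial order of~\cite{RW05,CER14}, and $f\leq g$ implies
$f\sqsubseteq g$.

A function is \emph{$\alpha$-monotonic} if it preserves $\sqa$. We call it \emph{stagewise
monotonic} if this holds for all $\alpha<\kappa$. Negation, binary minimum and suprema of any
arity are stagewise monotonic~\cite{CER14}. We use the following case of a theorem of \'Esik
and Rondogiannis.

\begin{theorem}[\cite{ER15}; see {\cite[Theorem 1]{CER14}}]\label{er}
Every stagewise monotonic $\Phi:\V^X\to\V^X$ has a fixed point $v$ such that
$v\sqsubseteq w$ whenever $\Phi(w)\sqsubseteq w$.
\end{theorem}

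We call $v$ the least fixed point of $\Phi$. In the next two lemmas, $\Phi$ and $v$ are as in
the theorem.

\begin{lemma}[Induction within a Stage]\label{ind}
Let $\alpha<\kappa$. For each $x\in X$ let $B_x$ be a set of values $b$ with $b\eqb v(x)$.
Call $w\in\V^X$ \emph{bounded} if $w\eqb v$ and $w(x)\sqa b$ for all $x$ and all $b\in B_x$.
Suppose that $\Phi(w)(x)\sqa b$ whenever $w$ is bounded and $b\in B_x$. Then $v$ is bounded.
\end{lemma}

\begin{lemma}\label{restrict}
Let $X'\subseteq X$ and let $\Phi':\V^{X'}\to\V^{X'}$ be stagewise monotonic, with
$\Phi(w)|_{X'}=\Phi'(w|_{X'})$ for all $w$. Then $v|_{X'}$ is the least fixed point of $\Phi'$.
\end{lemma}

A \emph{ground program} is a set of propositional clauses whose bodies are finite conjunctions
of atoms and negated atoms. Its immediate consequence operator assigns to an atom the supremum
of the values of its bodies. The least fixed point of this operator is the minimum model of
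the program. For a countable program and $\kappa=\omega_1$, it collapses to the well-founded
model of~\cite{VRS91}, as shown in~\cite{RW05}. By a \emph{first-order program} we mean a
finite normal program, understood through its ground instances.

The \emph{thresholds of stage $\alpha$} are $T_\alpha$ and $F_{\alpha+1}$.

\begin{lemma}\label{der}
Let $v$ be the minimum model of a ground program and let $\theta$ be a threshold. Keep the
clauses all of whose negative literals have value at least $\theta$ under $v$, delete those
literals, and let $\Der_\theta$ be the set of atoms derivable from the resulting definite
clauses. Then $v(A)\geq\theta$ iff $A\in\Der_\theta$.
\end{lemma}

\section{The Syntax of the Type-Free Language $\LL_\Sigma$}

Fix a finite set of individual constants and function symbols, with at least one constant, and
let $U$ be the set of ground terms. Fix also a set $\Sigma$ of \emph{connectives}. A connective
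is a stagewise monotonic function $c:\V^J\to\V$, where the set $J$ depends on $c$ and may be
infinite. The case $\Sigma=\emptyset$ is called the \emph{pure} language.

\begin{definition}
There are individual variables $x,y,\ldots$, predicate variables $Q,R,Z,\ldots$, and predicate
constants $\mathsf p,\mathsf q,\ldots$. Let $V$ range over variables of both sorts, $t,t'$
over first-order terms and $c$ over $\Sigma$. The \emph{expressions} of $\LL_\Sigma$ are
given by
\[
\begin{array}{rcl}
E&::=&Q\mid\mathsf p\mid E\,E\mid E\,t\mid\lambda V.E\mid\exists V\,E\mid E\wedge E\mid E\vee E\\
&\mid&\ctrue\mid\cfalse\mid t\approx t'\mid\n E\mid c(E_j)_{j\in J}.
\end{array}
\]
\end{definition}

Expressions are well-founded trees with finitely many free variables and predicate constants,
taken up to renaming of bound variables. An expression is \emph{closed} if it has no free
variables and no predicate constants. The closed expressions form a set $\Lambda$. An
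\emph{argument} is an element of $U\cup\Lambda$, and $\bar a$ denotes a finite, possibly empty,
list of arguments. A \emph{context} $C$ is an expression that is closed except for any number
of occurrences of a special predicate constant $\square$. We write $C[E]$ for the result of
replacing all of them by $E\in\Lambda$.

\begin{definition}
A \emph{program} consists of finitely many clauses $\mathsf p\leftarrow E$, in which $E$ has no
free variables.
\end{definition}

\begin{example}
The program of the introduction is written as follows:
\[
\begin{array}{lcl}
\mathsf{subset}&\leftarrow&\lambda Q.\lambda R.\,\n(\mathsf{escapes}\ Q\ R)\\
\mathsf{escapes}&\leftarrow&\lambda Q.\lambda R.\,\big((Q\wedge\n R)\vee
   \exists x\,(\mathsf{escapes}\,(Q\,x)\,(R\,x))\big).
\end{array}
\]
\end{example}

\section{The Semantics of the Type-Free Language $\LL_\Sigma$}

A closed expression can be written in exactly one way as $H\,\bar a$, where the \emph{head} $H$
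is not an application.

\begin{definition}\label{phi}
For $w\in\V^\Lambda$, the value $\Phi(w)(H\,\bar a)$ is:
\begin{enumerate}
\item $w(E[a/V]\,\bar b)$, if $H=\lambda V.E$ and $\bar a=a\,\bar b$ with $a$ of the sort of $V$;
\item the supremum of $w(E[a/V]\,\bar a)$ over all arguments $a$ of the sort of $V$, if
      $H=\exists V\,E$;
\item the minimum of $w(E\,\bar a)$ and $w(E'\,\bar a)$ if $H=E\wedge E'$, and their maximum if
      $H=E\vee E'$;
\item $T_0$, if $\bar a$ is empty and $H$ is $\ctrue$ or of the form $t\approx t$;
\item $\n w(E)$, if $\bar a$ is empty and $H=\n E$;
\item $c\big((w(E_j))_j\big)$, if $\bar a$ is empty and $H=c(E_j)_j$;
\item $F_0$ in all other cases.
\end{enumerate}
\end{definition}

Each case applies a stagewise monotonic function to values of $w$, so $\Phi$ is stagewise
monotonic. From now on $v$ denotes its least fixed point.

\begin{definition}
The \emph{extension} of $E\in\Lambda$ is the function $\ext(E):\bar a\mapsto v(E\,\bar a)$. The
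\emph{universe of predicates} is $D=\{\ext(E):E\in\Lambda\}$.
\end{definition}

As a set of functions into $\V$, the universe carries the relations $\leq$, $\sqa$ and
$\sqsubseteq$. We transfer them to $\Lambda$ through $\ext$, and write $E\equiv E'$ for
$\ext(E)=\ext(E')$. Since $v$ is a fixed point, $(\lambda V.E)\,a\equiv E[a/V]$ whenever the
sorts match.

\begin{theorem}[Extensionality Theorem]\label{ext}
Let $E,E'\in\Lambda$, let $C$ be a context and let $\alpha<\kappa$. If $E\sqa E'$, then
$C[E]\sqa C[E']$. In particular, $E\equiv E'$ implies $C[E]\equiv C[E']$.
\end{theorem}

It follows that an element of $D$ can be applied to any element of $U\cup D$, including itself.
Two elements are equal iff they give the same truth value on every list from $U\cup D$. By
replacing one symbol at a time, we also see that every expression denotes a stagewise monotonic
$D$-valued function of its free predicate variables and its predicate constants. Comprehension
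is unrestricted: for every body $E$, the predicate $\lambda Q.E$ sends each $d\in D$ to
$E[d/Q]$. Finally, $\exists Q$ denotes the pointwise supremum over all of $D$. We will often
not distinguish a closed expression from its extension.

\section{Minimum Model Semantics for $\LL_\Sigma$}

The universe $D$ depends on $U$, $\kappa$ and $\Sigma$, but not on any program.

\begin{definition}
An \emph{interpretation} $I$ of a program $\PP$ assigns an element of $D$ to each predicate
constant of $\PP$. Let $E[I]\in D$ be the resulting meaning of a body $E$. Then $I$ is a
\emph{model} if $E[I]\leq I(\mathsf p)$ for every clause $\mathsf p\leftarrow E$. The operator
$T_\PP$ assigns to $\mathsf p$ the meaning under $I$ of the disjunction of its bodies, which is
$\cfalse$ if there are none.
\end{definition}

We compare interpretations as $\V$-valued functions of a predicate constant and a list. For
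$G\in\Lambda$, let
\[
\fix(G)=(\lambda Q.\,G\,(Q\,Q))\,(\lambda Q.\,G\,(Q\,Q)).
\]

\begin{lemma}\label{fix}
We have $\fix(G)\equiv G\,\fix(G)$. If $N\in\Lambda$ satisfies $\fix(G)\eqb N$ and
$G\,N\sqa N$, then $\fix(G)\sqa N$.
\end{lemma}

\begin{theorem}[Minimum Model Theorem]\label{min}
Every program $\PP$ of $\LL_\Sigma$ has a model $M_\PP$ such that $M_\PP\sqsubseteq I$ for
every model $I$ of $\PP$ over $D$. It is the $\sqsubseteq$-least fixed point of $T_\PP$.
\end{theorem}

The proof gives explicit closed expressions for the values $M_\PP(\mathsf p)$, and their
construction does not depend on $\Sigma$.

We now compare this semantics with that of the typed language $\HH$ of~\cite{CER14}. The
argument types $\rho$ of $\HH$ are $\iota$ and the predicate types
$\pi=\rho_1\to\cdots\to\rho_n\to o$. The domain $\sem\iota$ is $U$, on which we read $\sqa$ as
equality. After uncurrying, $\sem\pi$ is the set of all stagewise monotonic functions
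$\sem{\rho_1}\times\cdots\times\sem{\rho_n}\to\V$, ordered pointwise. The expressions of $\HH$
are the well-typed pure expressions, and a quantifier of type $\rho$ is a supremum over
$\sem\rho$. The minimum model $M^\HH_\PP$ of a typed program is the $\sqsubseteq$-least fixed
point of its immediate consequence operator $T^\HH_\PP$~\cite[Theorem 3]{CER14}.

For each predicate type we define a pure expression
\[
\rr_\pi=\lambda Q.\lambda V_1\ldots\lambda V_n.\,
 \big(Q\,(\rr_{\rho_1}V_1)\cdots(\rr_{\rho_n}V_n)\wedge\ctrue\big),
\]
where $V_i$ has the sort of $\rho_i$ and $\rr_\iota V$ stands for $V$. Let
$D_\pi=\{\rr_\pi\,d:d\in D\}$ and $D_\iota=U$. The translation $E^\circ$ of a typed expression
replaces each use of a predicate variable or constant $Q$ of type $\pi$ by $\rr_\pi\,Q$ and
erases the types. The program $\PP^\circ$ is obtained by translating the bodies of $\PP$.

Let $\mu$ be an infinite cardinal that is at least the size of every $\sem\rho$. We call
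$\Sigma$ \emph{rich} if it contains all stagewise monotonic functions $\V^J\to\V$ for all
cardinals $J\leq\mu$.

\begin{theorem}[Embedding Theorem]\label{embed}
Let $\PP$ be a program of $\HH$, interpreted over $U$.
\begin{enumerate}
\item If $\Sigma$ is rich, there are bijections $D_\pi\cong\sem\pi$ that commute with
application and that preserve and reflect $\leq$ and every $\sqa$. Under them,
$M_{\PP^\circ}=M^\HH_\PP$.
\item Let $E$ be an expression of type $o$ over the constants of $\PP$, without free variables.
If neither $\PP$ nor $E$ has a quantifier over predicates, then for every $\Sigma$ the truth
value of $E^\circ$ in $M_{\PP^\circ}$ is that of $E$ in $M^\HH_\PP$.
\end{enumerate}
\end{theorem}

In particular, first-order programs keep their usual infinite-valued meaning. Part~2 makes no
claim about quantifiers over predicates, which in the pure language range over a countable
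universe.

For the remaining theorems we work in the \emph{effective setting}: $U$ is infinite,
$\kappa=\omega_1$, and $\Sigma$ consists of finitely many finitary connectives. We fix a
computable bijection $E\mapsto\code E$ from $\Lambda$ to $U$, and call $\code E$ the
\emph{code} of $E$.

\begin{theorem}\label{fo}
For the pure language in the effective setting, there is a first-order program in whose minimum
model $\mathtt{holds}(\code E)$ has the value $v(E)$, for every $E\in\Lambda$.
\end{theorem}

So a query to a pure type-free program, quantifiers over predicates included, is true, false or
undefined exactly when a computable first-order query is so under the well-founded semantics.
By Theorem~\ref{embed}(2), the same reduction applies to the fragment of $\HH$ without
quantifiers over predicates. This bears on the question of implementation raised at the end
of~\cite{CER14}.

\section{Deriving $\alpha$-Monotonicity from Extensionality}

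We required every connective to be stagewise monotonic. No other function can be added to this
class.

\begin{proposition}\label{maximal}
Suppose that $c:\V^J\to\V$ is not stagewise monotonic. There are stagewise monotonic functions
$h_j:\V\to\V$ such that, if $c$ and all $h_j$ are admitted as connectives, the operator of
Definition~\ref{phi} has no fixed point.
\end{proposition}

This proposition does not say what programs can do, since the $h_j$ need not be definable. A
meta-program receives the code of its argument and may analyze it in any way. One might expect
that some meta-programs are extensional without being stagewise monotonic. The next theorem
shows that there are none.

\begin{theorem}[Converse Theorem]\label{converse}
Consider the pure language in the effective setting. For a computable function
$\tau:\Lambda\to\Lambda$ the following are equivalent:
\begin{enumerate}
\item $E\equiv E'$ implies $\tau(E)\equiv\tau(E')$;
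\item for every $\alpha<\omega_1$, $E\sqa E'$ implies $\tau(E)\sqa\tau(E')$.
\end{enumerate}
In particular, if $\mathtt q$ is a predicate of a first-order program and the value in $\V$ of
$\mathtt q(\code E)$ depends only on $\ext(E)$, then it is a stagewise monotonic function of
$\ext(E)$.
\end{theorem}

We can also ask whether an extensional meta-program needs the code at all. Define a binary
connective $\succ$ by $0\succ0=0$ and, in all other cases,
\[
x\succ y=\begin{cases}T_{\alpha+1}&\text{if }x>y\\ F_{\alpha+1}&\text{if }x\leq y\end{cases}
\qquad\text{where }\alpha=\min\{\ord(x),\ord(y)\}.
\]
To see that it is $\beta$-monotonic, take two pairs related by $\sqsubseteq_\beta$. If they
contain a value of order less than $\beta$, they give the same result. Otherwise both results
have order greater than $\beta$.

\begin{theorem}[Definability Theorem]\label{definable}
Let $\Sigma=\{\succ\}$, in the effective setting. Let $S\in\Lambda$ be such that the collapse of
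$v(S\,\code E)$ depends only on $\ext(E)$. Then there is $S^*\in\Lambda$ such that $v(S^*E)$ and
$v(S\,\code E)$ have the same collapse for every $E\in\Lambda$.
\end{theorem}

By Theorem~\ref{embed}(2), $S$ may in particular be given by a first-order program under the
well-founded semantics.

\section{Revisiting the Paradoxes of Russell and Wadge}\label{paradoxes}

A type-free language has to give a meaning to the definitions that types were introduced to
exclude.

\begin{example}
Consider the program:
\[
\begin{array}{l}
\texttt{russell(Q):-not Q(Q).}\\
\texttt{self(Q):-Q(Q).}
\end{array}
\]
In the minimum model the value of \texttt{russell(russell)} equals its own negation, so it is
$0$. The atom \texttt{self(self)} has the value of $\Omega=(\lambda Q.Q\,Q)(\lambda Q.Q\,Q)$.
Since $\Phi(w)(\Omega)=w(\Omega)$, Lemma~\ref{restrict} gives $v(\Omega)=F_0$. Hence
\texttt{russell(self)} has the value $T_1$. Circular self-application is thus treated exactly
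as circular recursion is treated in a first-order program.
\end{example}

Wadge's paradox~\cite{Wadge91} arises from facts such as \texttt{phi(p)}, where \texttt{p} is a
predicate. In~\cite{CER14} this fact is read as \texttt{phi(Q):-equal(Q,p)}, with
\texttt{equal} defined by mutual inclusion, and the paradoxical atom of Wadge's program becomes
undefined. By Theorem~\ref{embed}(2) our semantics gives the same answer.

This reading has a cost. If \texttt{p(b)} is undefined for some \texttt{b}, then
\texttt{equal(p,p)} is undefined, so the stated fact does not come out true. One might hope for
an implementation that inspects the code of its argument and is true exactly of the predicates
with the extension of \texttt{p}. Theorem~\ref{converse} shows that no such implementation is
extensional in the infinite-valued sense.

\begin{corollary}\label{wadge}
Consider the pure language in the effective setting. Let $\mathtt{phi}$ be a predicate of a
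first-order program such that the value in $\V$ of $\mathtt{phi}(\code E)$ depends only on
$\ext(E)$. Suppose that $\mathtt{phi}(\code E)$ is true and that $v(E\,b)=0$ for some $b\in U$.
Then $\mathtt{phi}(\code{E'})$ is also true for some $E'$ such that $E'\,b$ is true.
\end{corollary}

\section{Future Work}

Theorem~\ref{definable} uses the connective $\succ$ and preserves only the collapse of a value.
We do not know whether some finite set of connectives makes every extensional computable
transformation definable with its exact values. A second question is practical. The program of
Theorem~\ref{fo} handles a quantifier over predicates by enumerating closed expressions, and an
implementation should construct witnesses on demand, as the resolution procedure
of~\cite{CHRW13} does for positive typed programs. Finally, the retracts $\rr_\pi$ suggest a way
to interpret polymorphic and recursive types in the presence of negation.

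\appendix

\section{Proofs of Lemmas~\ref{ind}, \ref{restrict} and~\ref{der}}

\begin{proof}[Proof of Lemma~\ref{ind}]
Put $w^*(x)=v(x)$ if $\ord(v(x))<\alpha$. Otherwise let $w^*(x)$ be the largest
$z\in\{F_\alpha,T_{\alpha+1},T_\alpha\}$ such that $z\sqa b$ for all $b\in B_x$. It exists
because $F_\alpha$ qualifies. Clearly $w^*$ is bounded.

Every value $y$ of order at least $\alpha$ satisfies $y\leq z$ and $y=_\alpha z$ for one of the
three values $z$. Hence every bounded $w$ satisfies $w\leq w^*$. Now
$\Phi(w^*)\eqb\Phi(v)=v$, so $\Phi(w^*)$ is bounded by the hypothesis. Therefore
$\Phi(w^*)\leq w^*$, and Theorem~\ref{er} gives $v\sqsubseteq w^*$. As $v\eqb w^*$, we get
$v\sqa w^*$. So $v$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{restrict}]
Let $v'$ be the least fixed point of $\Phi'$. Since $v|_{X'}$ is a fixed point of $\Phi'$, we
have $v'\sqsubseteq v|_{X'}$. For the other direction, assume $v|_{X'}\eqb v'$. Take
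$B_x=\{v'(x)\}$ for $x\in X'$ and $B_x=\emptyset$ otherwise. If $w$ is bounded, then
$\Phi(w)|_{X'}=\Phi'(w|_{X'})\sqa\Phi'(v')=v'$. Lemma~\ref{ind} gives $v|_{X'}\sqa v'$. Thus
$v|_{X'}\sqsubseteq v'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{der}]
As $v$ is a model, all atoms of $\Der_\theta$ have value at least $\theta$. We prove the
converse by induction on the stage $\alpha$ of $\theta$. Let $\theta^-$ be the immediate
predecessor of $\theta$ in $\V$. For a value $y$ of order at least $\alpha$, we have $y<\theta$
iff $y\sqa\theta^-$.

Let $A\notin\Der_\theta$. For $\beta<\alpha$ we have $\Der_{T_\beta}\subseteq\Der_\theta$, so
$v(A)\neq T_\beta$ by the induction hypothesis. Hence $v(A)<\theta$ if $\ord(v(A))<\alpha$. If
the order is at least $\alpha$, put $B_A=\{\theta^-\}$. Let all other sets $B_A$ be empty.

A bounded $w$ is less than $\theta$ outside $\Der_\theta$. Moreover $\n w(B)=_\alpha\n v(B)$ for
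every atom $B$, so the same negative literals reach $\theta$ under $w$ and under $v$. Every
clause with head $A\notin\Der_\theta$ therefore has a body literal that is less than $\theta$
under $w$. The immediate consequence of $w$ is thus at most $\theta^-$ at $A$, and it agrees
with $v$ below stage $\alpha$. By Lemma~\ref{ind}, $v$ is bounded, and so $v(A)<\theta$.
\end{proof}

\section{Proofs of Theorem~\ref{ext}, Lemma~\ref{fix} and Theorem~\ref{min}}

Let $C$ be a context whose head is not $\square$. The case of Definition~\ref{phi} that applies
to $C[E]$ does not depend on $E$. The substitutions in cases 1 and 2 commute with filling
$\square$, since $E$ is closed. So there are a stagewise monotonic function $g$ and a family of
contexts $C_j$, depending only on $C$, such that
\[
\Phi(w)(C[E])=g\big((w(C_j[E]))_j\big)\qquad\text{for all }w\in\V^\Lambda\text{ and }E\in\Lambda .
\]
Together with $\Phi(v)=v$, this gives the following fact for all $E,E'\in\Lambda$:
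\begin{quote}
$(\ast)$\quad If $w(C[E])\sqa v(C[E'])$ for all contexts $C$, then
$\Phi(w)(C[E])\sqa v(C[E'])$ for all contexts $C$ whose head is not $\square$.
\end{quote}
The remaining contexts have the form $\square\,\bar C$, where $\bar C$ is a list of contexts and
ground terms.

\begin{proof}[Proof of Theorem~\ref{ext}]
Since $C\,\bar a$ is again a context, it suffices to show $v(C[E])\sqa v(C[E'])$ for all $C$.
We use induction on $\alpha$. For $\beta<\alpha$ we have $E=_\beta E'$. The induction
hypothesis, used in both directions, gives $v(C[E])\eqb v(C[E'])$ for all $C$. We may therefore
apply Lemma~\ref{ind} with
\[
B_A=\{v(C[E']):C\text{ is a context and }C[E]=A\}\qquad(A\in\Lambda).
\]
Let $w$ be bounded. We must show $\Phi(w)(C[E])\sqa v(C[E'])$ for every $C$. If the head of $C$
is not $\square$, this is $(\ast)$. If $C=\square\,\bar C$, consider the context
$C'=E\,\bar C$. Its head is not $\square$, and $C'[E]=C[E]$. By $(\ast)$ for $C'$, and then by
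$E\sqa E'$,
\[
\Phi(w)(C[E])\ \sqa\ v(E\,\bar C[E'])\ \sqa\ v(E'\,\bar C[E'])=v(C[E']).
\]
Hence $v$ is bounded, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{fix}]
Write $Y=\fix(G)$. By case 1 of Definition~\ref{phi}, $\Phi(w)(Y\,\bar a)=w(G\,Y\,\bar a)$ for
all $w$ and $\bar a$. This gives the first statement.

For the second, Theorem~\ref{ext} yields $v(C[Y])\eqb v(C[N])$ for all $C$. Take
$B_A=\{v(C[N]):C[Y]=A\}$, and let $w$ be bounded. Contexts whose head is not $\square$ are
handled by $(\ast)$. For $C=\square\,\bar C$ we use the boundedness of $w$ at the context
$G\,\square\,\bar C$:
\[
\Phi(w)(Y\,\bar C[Y])=w(G\,Y\,\bar C[Y])\ \sqa\ v(G\,N\,\bar C[N])\ \sqa\ v(N\,\bar C[N]).
\]
By Lemma~\ref{ind}, $v$ is bounded. The contexts $\square\,\bar a$ give $Y\sqa N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{min}]
Let $\mathsf p_1,\ldots,\mathsf p_n$ be the predicate constants of $\PP$, and let $E_i$ be the
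disjunction of the bodies of $\mathsf p_i$. Put
\[
\langle A_1,\ldots,A_n\rangle=\lambda Q.\,Q\,A_1\cdots A_n,\qquad
s_i=\lambda Q_1\ldots\lambda Q_n.\,Q_i .
\]
Then $\langle A_1,\ldots,A_n\rangle\,s_i\equiv A_i$ for closed $A_1,\ldots,A_n$. For an
interpretation $I$, write $\langle I\rangle$ for the tuple of its values. Let $E_i'$ be $E_i$
with each $\mathsf p_j$ replaced by $Z\,s_j$, and define
\[
G=\lambda Z.\langle E_1',\ldots,E_n'\rangle,\qquad M(\mathsf p_i)=\fix(G)\,s_i .
\]
By Theorem~\ref{ext}, the maps $T_\PP$ and $I\mapsto\langle I\rangle$ are stagewise monotonic,
and $G\,\langle I\rangle\equiv\langle T_\PP(I)\rangle$. We have
$\fix(G)\equiv G\,\fix(G)\equiv\langle T_\PP(M)\rangle$. Applying both sides to each $s_i$ gives
$M=T_\PP(M)$. So $M$ is a model, and $\fix(G)\equiv\langle M\rangle$.

Let $I$ be any model. Then $T_\PP(I)\leq I$, and hence $T_\PP(I)\sqsubseteq I$. Assume
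$M\eqb I$. Then $T_\PP(I)\eqb T_\PP(M)=M\eqb I$, so $T_\PP(I)\sqa I$. It follows that
$\fix(G)\eqb\langle I\rangle$ and $G\,\langle I\rangle\sqa\langle I\rangle$. Lemma~\ref{fix}
gives $\fix(G)\sqa\langle I\rangle$, and applying both sides to each $s_i$ gives $M\sqa I$. Thus
$M\sqsubseteq I$. Every fixed point of $T_\PP$ is a model, so $M$ is also the least fixed point.
\end{proof}

\section{Proof of Theorem~\ref{embed}}

We need an analogue of McShane's extension formula for Lipschitz functions~\cite{McShane34}.

\begin{lemma}\label{extend}
If $X\subseteq\V^J$, every stagewise monotonic $g:X\to\V$ extends to a stagewise monotonic
$c:\V^J\to\V$.
\end{lemma}

\begin{proof}
For $z\in\V$ and $\delta\leq\kappa$, let $z\cut\delta$ be $z$ if $\delta=\kappa$ or
$\ord(z)<\delta$, and $F_\delta$ otherwise. For $x,y\in\V^J$ the set $\{\alpha:y\sqa x\}$ is
downward closed, so it is an ordinal $\delta(y,x)\leq\kappa$. Define
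\[
c(x)=\sup_{y\in X}\ g(y)\cut\delta(y,x).
\]

Let $x\in X$. The term for $y=x$ is $g(x)$. For $y\neq x$ we have $\delta=\delta(y,x)<\kappa$,
and $g(y)\sqa g(x)$ for all $\alpha<\delta$. If $g(y)$ has order $\alpha<\delta$, this gives
$g(y)\leq g(x)$. Otherwise it gives $g(x)\neq F_\alpha$ for all $\alpha<\delta$, that is,
$F_\delta\leq g(x)$. Hence $c(x)=g(x)$.

It remains to see that each term of the supremum is $\beta$-monotonic in $x$. Let
$x\sqsubseteq_\beta x'$, $z=g(y)$, $\delta=\delta(y,x)$ and $\delta'=\delta(y,x')$. Since
$x=_{<\beta}x'$, either $\delta=\delta'$ or both are at least $\beta$. We may assume the latter.
If $\ord(z)<\beta$, both terms equal $z$. Otherwise both have order at least $\beta$. If
$\delta=\beta$, the first term is $F_\beta$ and we are done. If $\delta>\beta$, then
$y\sqsubseteq_\beta x\sqsubseteq_\beta x'$, so $\delta'>\beta$ and
$z\cut\delta=_\beta z=_\beta z\cut\delta'$.
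\end{proof}

\begin{proof}[Proof of Theorem~\ref{embed}]
Let $\pi=\rho_1\to\cdots\to\rho_n\to o$. A list \emph{fits} $\pi$ if it has length $n$ and its
entries have the sorts of the $\rho_i$. For such a list put
$\rr\bar a=(\rr_{\rho_1}a_1)\cdots(\rr_{\rho_n}a_n)$. By Definition~\ref{phi},
\[
v(\rr_\pi\,E\,\bar a)=
\begin{cases}v(E\ \rr\bar a)&\text{if $\bar a$ fits $\pi$}\\ F_0&\text{otherwise.}\end{cases}
\]
By induction on $\pi$ and Theorem~\ref{ext}, $\rr_\pi$ is idempotent on $D$. Hence $d\in D_\pi$
iff $d$ has the value $F_0$ on lists that do not fit, and the same value on $\bar a$ and on
$\rr\bar a$ for lists that do. An element of $D_\pi$ is therefore determined by the function
$D_{\rho_1}\times\cdots\times D_{\rho_n}\to\V$ that it induces. Passing to this function
preserves and reflects $\leq$ and $\sqa$, and it commutes with application. By
Theorem~\ref{ext} the function is stagewise monotonic.

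\smallskip\noindent\emph{The bijections.}
Let $\Sigma$ be rich, and assume that $D_\rho$ has been identified with $\sem\rho$ for all types
smaller than $\pi$. We show that every $g\in\sem\pi$ is induced. Form a family $(K_j)_{j\in J}$
of expressions with free variables among $V_1,\ldots,V_n$. If $\rho_i=\iota$, include
$V_i\approx u$ for each $u\in U$. If $\rho_i$ is a predicate type, include $V_i\,\bar e$ for each
tuple of semantic arguments of that type, where $\bar e$ is a list that represents the tuple.
Then $|J|\leq\mu$.

Evaluating the $K_j$ defines a map $e:\sem{\rho_1}\times\cdots\times\sem{\rho_n}\to\V^J$. It is
injective and reflects every $\sqa$. For individual arguments this holds because
$T_0\sqa F_0$ fails for every $\alpha$. So $g\circ e^{-1}$ is stagewise monotonic on the image
of $e$. By Lemma~\ref{extend} and a reindexing of $J$, it extends to a connective $c\in\Sigma$.
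The element $\rr_\pi\,(\lambda V_1\ldots\lambda V_n.\,c(K_j)_j)$ induces $g$.

\smallskip\noindent\emph{The translation.}
Let $\sigma$ assign arbitrary arguments of the right sorts to the free variables and predicate
constants of a typed expression $E:\pi$. Let $\rr\sigma$ be the typed assignment obtained by
applying $\rr_\rho$ to the argument assigned to each symbol of type $\rho$. We claim that
$E^\circ\sigma$ belongs to $D_\pi$ and is the typed meaning of $E$ under $\rr\sigma$. The proof
is by induction on $E$.
\begin{itemize}
\item For variables and constants this is the definition of $E^\circ$.
\item For applications it holds because the bijections commute with application.
\item The expressions $\ctrue$, $\cfalse$, $t\approx t'$ and $\n E$ have the required value on
the empty list and the value $F_0$ on all others. Conjunction and disjunction are pointwise in
both semantics.
\item Let $V$ have type $\rho$. By the induction hypothesis, $(\lambda V.E^\circ)\sigma$ sends an
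argument $a$ of the right sort to the typed meaning of $E$ with $V$ bound to $\rr_\rho\,a$. It
has the value $F_0$ on the empty list and on lists that start with the wrong sort. By the
description of $D_\pi$ above, the claim follows.
\item For $\exists V\,E$, observe that $\rr_\rho\,a$ ranges over all of $\sem\rho$ as $a$ ranges
over the arguments of its sort.
\end{itemize}
Consequently $T_{\PP^\circ}(I)=T^\HH_\PP(\rr I)$ for every interpretation $I$ over $D$. A fixed
point of $T_{\PP^\circ}$ thus takes its values in the sets $D_\pi$, where $\rr I=I$. So the two
operators have the same fixed points, ordered in the same way. This proves part~1.

\smallskip\noindent\emph{Part 2.}
Let $\Lambda'$ be the set of pure closed expressions without quantifiers over predicates. On
$\Lambda'$, the function $\Phi(w)$ depends only on $w|_{\Lambda'}$, through an operator that is
the same for every $\Sigma$. By Lemma~\ref{restrict}, $v|_{\Lambda'}$ does not depend on
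$\Sigma$. Substituting into $E^\circ$ the expressions $\fix(G)\,s_i$ constructed for
$\PP^\circ$ in the proof of Theorem~\ref{min} gives an element of $\Lambda'$. Its value may
therefore be computed with a rich $\Sigma$, where part~1 and the claim above apply.
\end{proof}

\section{Proofs of Theorem~\ref{fo} and Proposition~\ref{maximal}}\label{appfo}

When $U$ is infinite, every recursively enumerable relation on $U$ is defined by a definite
program over the same function symbols~\cite{AN78}. By Lemma~\ref{der}, the atoms of such a
program have the value $T_0$ or $F_0$, also when it is used as a subprogram.

\begin{proof}[Proof of Theorem~\ref{fo}]
For $\Sigma=\emptyset$, every value $\Phi(w)(A)$ is a supremum of terms of the forms $T_0$,
$\min\{w(B),w(C)\}$ and $\n w(B)$, where $B=C$ is allowed. So $\Phi$ is the immediate
consequence operator of a recursively enumerable ground program $\GG$ with atoms $\Lambda$ and
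clauses of the forms $A\leftarrow$, \ $A\leftarrow B,C$ \ and \ $A\leftarrow\n B$. Let definite
predicates \texttt{fact}, \texttt{rule} and \texttt{neg} list the codes of the atoms in these
clauses, and add:
\[
\begin{array}{l}
\texttt{holds(A):-fact(A).}\\
\texttt{holds(A):-rule(A,B,C),holds(B),holds(C).}\\
\texttt{holds(A):-neg(A,B),not holds(B).}
\end{array}
\]
Let $v'(E)$ be the value of $\mathtt{holds}(\code E)$, and assume $v'\eqb v$. Then corresponding
negative literals reach the same thresholds of stage $\alpha$. By Lemma~\ref{der}, applied to
both programs, so do corresponding atoms. Hence $v'=_\alpha v$, and $v'=v$ follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{maximal}]
Choose $\alpha$ and $x\sqa y$ in $\V^J$ such that $c(x)\sqa c(y)$ fails. Let $h(z)=y$ if
$c(x)\sqa z$, and $h(z)=x$ otherwise. This function is $\beta$-monotonic for $\beta<\alpha$
because $x=_\beta y$. It is $\alpha$-monotonic because the test is upward closed under $\sqa$.
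It is $\beta$-monotonic for $\beta>\alpha$ because the test is invariant under $=_\alpha$. Let
the $h_j$ be its components.

Exactly one of $z$ and $c(h(z))$ passes the test, so $c\circ h$ has no fixed point. But for
$N=\lambda Q.\,c(h_j(Q\,Q))_j$, a fixed point $w$ of $\Phi$ would satisfy
$w(N\,N)=c(h(w(N\,N)))$.
\end{proof}

\section{Proofs of Theorem~\ref{converse} and Corollary~\ref{wadge}}\label{appconv}

In this appendix $\Sigma=\emptyset$, and $v$ is the minimum model of the program $\GG$ of
Appendix~\ref{appfo}. We first determine how early a verdict can be given. As usual, limit
ordinals are even. Define
\[
\top_\alpha=\begin{cases}T_\alpha&\text{if $\alpha$ is finite or odd}\\
T_{\alpha+1}&\text{otherwise}\end{cases}
\qquad
\bot_\alpha=\begin{cases}F_\alpha&\text{if $\alpha$ is finite or even}\\
F_{\alpha+1}&\text{otherwise.}\end{cases}
\]
The sequence $\top_\alpha$ is non-increasing and the sequence $\bot_\alpha$ is non-decreasing.
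A direct check gives
\begin{equation}\label{clock}
\n\top_\alpha=\bot_{\alpha+1},\qquad \n\bot_\alpha=\top_{\alpha+1},\qquad
\n\sup_{\gamma<\beta}\bot_\gamma=\top_\beta\quad(\beta>0).
\end{equation}

\begin{lemma}\label{values}
\leavevmode
\begin{enumerate}
\item Every value of $v$ of order at least $\alpha$ lies between $\bot_\alpha$ and $\top_\alpha$.
\item If some value of $v$ has order $\alpha<\omega_1$, then $\top_\alpha$ and $\bot_\alpha$ are
values of $v$, and $\alpha$ is a recursive ordinal.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v(A)$ be a threshold $\theta\neq T_0$. By Lemma~\ref{der}, $A$ has a finite derivation whose
negative literals have values at least $\theta$. Since $v$ is a model, $v(A)$ is at least the
minimum of these values, so one of them equals $\theta$. Therefore $T_\lambda$ does not occur for
a limit $\lambda$, $F_{\gamma+1}$ occurs only if $T_\gamma$ does, and $T_{\gamma+1}$ occurs only
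if $F_\gamma$ does. By induction on $n<\omega$, neither $T_{\lambda+2n}$ nor $F_{\lambda+2n+1}$
occurs. This proves part~1.

For finite $\alpha$, the values $\top_\alpha$ and $\bot_\alpha$ are obtained by negating $\ctrue$
and $\cfalse$ repeatedly. For infinite $\alpha$, a value of $v$ of order $\alpha$ is one of the
two by part~1, and its negation is the other.

For $X\subseteq\Lambda$, let $\Gamma(X)$ be the set of atoms derivable in $\GG$ when $\n B$ is
granted exactly for $B\notin X$. The operator $\Gamma^2$ is monotone and arithmetical, and its
least fixed point is the set of true atoms of the well-founded model~\cite{VG93}. Put
$X_{<\xi}=\bigcup_{\eta<\xi}X_\eta$ and $X_\xi=\Gamma^2(X_{<\xi})$. By Spector's
theorem~\cite{Spector61}, every element of the least fixed point of a monotone arithmetical
operator belongs to $X_\xi$ for some recursive $\xi$.

We show by induction that $v\geq T_{2\xi+1}$ on $X_\xi$. For $B\in X_{<\xi}$ we have
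$\n v(B)\leq F_{2\xi}$, so $\Der_{F_{2\xi+1}}\subseteq\Gamma(X_{<\xi})$. By Lemma~\ref{der}, atoms
outside $\Gamma(X_{<\xi})$ have value at most $F_{2\xi}$. Their negations have value at least
$T_{2\xi+1}$, so $X_\xi\subseteq\Der_{T_{2\xi+1}}$. Thus every true value of $v$ has recursive
order. The same follows for false values by negating them.
\end{proof}

Say that a value \emph{decides a statement by stage $\beta$} if it is at least $\top_\beta$ when
the statement holds, and at most $\bot_\beta$ when it does not.

\begin{lemma}\label{deadline}
Let $\alpha$ be a recursive ordinal, let $\theta$ be a threshold of stage $\alpha$, and let
$u\mapsto A_u$ be a computable map from $U$ to $\Lambda$. There is $S\in\Lambda$ such that, for
every $u$, the value $v(S\,u)$ decides the statement $v(A_u)\geq\theta$ by stage $\alpha$.
\end{lemma}

\begin{proof}
Represent the ordinals up to $\alpha$ by elements of $U$ so that their order is defined by a
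definite predicate \texttt{less}. We identify ordinals and expressions with the terms that
represent them, and use $\beta,\gamma,A,B,C$ as the variables of the following first-order
program. Its first two clauses are included both for $k=\mathtt t$ and for $k=\mathtt n$.
\[
\begin{array}{lcl}
k(\beta,A)&\leftarrow&\mathtt{fact}(A)\\
k(\beta,A)&\leftarrow&\mathtt{rule}(A,B,C),\ k(\beta,B),\ k(\beta,C)\\
\mathtt t(\beta,A)&\leftarrow&\mathtt{neg}(A,B),\ \mathtt{less}(\gamma,\beta),\ \n\mathtt n(\gamma,B)\\
\mathtt n(0,A)&\leftarrow&\mathtt{neg}(A,B)\\
\mathtt n(\beta,A)&\leftarrow&\mathtt{neg}(A,B),\ \n\mathtt e(\beta,B)\\
\mathtt e(\beta,B)&\leftarrow&\mathtt{less}(\gamma,\beta),\ \mathtt t(\gamma,B)
\end{array}
\]
We claim that for all $\beta\leq\alpha$, the value of $\mathtt t(\beta,A)$ decides
$v(A)\geq T_\beta$ by stage $\beta$, and the value of $\mathtt n(\beta,A)$ decides
$v(A)\geq F_{\beta+1}$ by stage $\beta$.

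\smallskip\noindent\emph{Induction Basis:}
No negative literal of $\GG$ reaches $T_0$, and all of them reach $F_1$. For $\beta=0$ the third
clause never applies, and the fifth is subsumed by the fourth. What remains are definite programs
for the sets $\Der_{T_0}$ and $\Der_{F_1}$ of $\GG$. The claim follows from Lemma~\ref{der}.

\smallskip\noindent\emph{Induction Step:}
Let $\beta>0$. By the definition of negation,
\[
\begin{array}{lcl}
\n v(B)\geq T_\beta&\text{iff}&v(B)<F_{\gamma+1}\text{ for some }\gamma<\beta,\\
\n v(B)\geq F_{\beta+1}&\text{iff}&v(B)<T_\gamma\text{ for all }\gamma<\beta .
\end{array}
\]
By the induction hypothesis and~\eqref{clock}, for $\gamma<\beta$ the literal
$\n\mathtt n(\gamma,B)$ decides $v(B)<F_{\gamma+1}$ by stage $\gamma+1$, and hence by stage
$\beta$. The value of $\mathtt e(\beta,B)$ is at least $\top_\gamma$ if $v(B)\geq T_\gamma$ and
$\gamma<\beta$. If there is no such $\gamma$, it is at most $\sup_{\gamma<\beta}\bot_\gamma$.
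By~\eqref{clock}, the literal $\n\mathtt e(\beta,B)$ decides $\n v(B)\geq F_{\beta+1}$ by stage
$\beta$.

Now apply Lemma~\ref{der} to the displayed program, once with the threshold $\top_\beta$ and once
with the immediate successor of $\bot_\beta$. Each of the literals just considered reaches both
thresholds or neither. In both applications, $\mathtt t(\beta,A)$ is derivable iff $A$ belongs to
the set $\Der_{T_\beta}$ of $\GG$, and $\mathtt n(\beta,A)$ is derivable iff $A$ belongs to its
set $\Der_{F_{\beta+1}}$. Lemma~\ref{der} for $\GG$ proves the claim.

\smallskip
Finally, add the clause $\mathtt s(u)\leftarrow\mathtt{graph}(u,A),\,k(\alpha,A)$. Here
\texttt{graph} is a definite predicate for the map $u\mapsto A_u$, and $k$ is $\mathtt t$ if
$\theta=T_\alpha$ and $\mathtt n$ otherwise. Theorem~\ref{embed}(2) turns $\mathtt s$ into the
required expression.
\end{proof}

The next lemma shows that a decision by stage $\alpha$ comes in time to choose between two
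$\sqa$-related values.

\begin{lemma}\label{switch}
Let $x\sqa y$ be values of $v$. Then $(z\wedge y)\vee(\n z\wedge x)\vee(x\wedge y)$ equals $y$
for $z=\top_\alpha$, and equals $x$ for $z=\bot_\alpha$.
\end{lemma}

\begin{proof}
For $x=y$ this is the absorption law. Otherwise both values have order at least $\alpha$, with
$x\neq T_\alpha$ and $y\neq F_\alpha$. By Lemma~\ref{values}(1) for $\alpha$ and for $\alpha+1$,
\[
\bot_\alpha\leq x\leq\top_{\alpha+1},\qquad \bot_{\alpha+1}\leq y\leq\top_\alpha .
\]
If $z=\top_\alpha$, then $\n z=\bot_{\alpha+1}$. The first disjunct is $y$, and the other two are
at most $y$. If $z=\bot_\alpha$, then $\n z=\top_{\alpha+1}$. The second disjunct is $x$, and the
other two are at most $x$.
\end{proof}

To use a truth value on all lists at once, define
\[
\lift=\lambda R.\,\fix\big(\lambda Z.((R\wedge\ctrue)\vee(\lambda x.Z)\vee(\lambda Q.Z))\big).
\]
By the first statement of Lemma~\ref{fix} and induction on the length of $\bar a$, we have
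$v(\lift\,K\,\bar a)=v(K)$ for all $K\in\Lambda$ and all $\bar a$. This holds for every $\Sigma$.

\begin{proof}[Proof of Theorem~\ref{converse}]
Clearly 2 implies 1. Assume 1, and suppose that $\alpha$ is the least ordinal for which 2 fails.
Choose $E_0\sqa E_1$ and a list $\bar a$ such that $z_0\sqa z_1$ fails, where
$z_i=v(\tau(E_i)\,\bar a)$. By the minimality of $\alpha$ we have $z_0\eqb z_1$. So both values
have order at least $\alpha$, and either $z_0=T_\alpha>z_1$ or $z_0>F_\alpha=z_1$. In both cases
there is a threshold $\theta$ of stage $\alpha$ with
\[
z_0\geq\theta>z_1 .
\]
One of $z_0,z_1$ has order $\alpha$. By Lemma~\ref{values}(2), $\alpha$ is recursive, and there
are $K^+,K^-\in\Lambda$ with $v(K^+)=\top_\alpha$ and $v(K^-)=\bot_\alpha$.

Let $G_u$ be the expression with code $u$, and put $A_u=\tau(G_u\,u)\,\bar a$. This is a
computable function of $u$. Take $S$ from Lemma~\ref{deadline}, and let
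$K(x)=(S\,x\vee K^-)\wedge K^+$. Then $v(K(u))$ is $\top_\alpha$ if $v(A_u)\geq\theta$, and
$\bot_\alpha$ otherwise. Define
\[
G=\lambda x.\,\big((\lift\,K(x)\wedge E_1)\vee(\lift\,(\n K(x))\wedge E_0)\vee(E_0\wedge E_1)\big)
\]
and let $u=\code G$, so that $A_u=\tau(G\,u)\,\bar a$. We apply Lemma~\ref{switch} on each list
of arguments. If $v(A_u)\geq\theta$, then $G\,u\equiv E_1$, and 1 gives $v(A_u)=z_1<\theta$. If
$v(A_u)<\theta$, then $G\,u\equiv E_0$, and 1 gives $v(A_u)=z_0\geq\theta$. Both cases are
contradictory.

For the last statement, Theorem~\ref{embed}(2) provides $N\in\Lambda$ such that $v(N\,u)$ is the
value of $\mathtt q(u)$ for all $u$. Apply the equivalence to $\tau(E)=N\,\code E\wedge\ctrue$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{wadge}]
Let $T_\alpha$ be the value of $\mathtt{phi}(\code E)$. By Theorem~\ref{embed}(2) it is $v(K)$ for
some $K\in\Lambda$. Put $E'=E\vee\lambda x.(x\approx b\wedge\n\n K)$. The extensions of $E$ and
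$E'$ differ only on the list $b$, where their values are $0$ and $T_{\alpha+2}$. So
$E=_\alpha E'$, and by Theorem~\ref{converse} the value of $\mathtt{phi}(\code{E'})$ is $T_\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{definable}}

Here $\Sigma=\{\succ\}$. We first construct a self-interpreter.

\begin{lemma}\label{eval}
There is $\mathsf{eval}\in\Lambda$ such that $\mathsf{eval}\,\code E\equiv E$ for all
$E\in\Lambda$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a decidable condition on individuals. By Appendix~\ref{appfo},
Theorem~\ref{embed}(2) and the expression $\lift$ of Appendix~\ref{appconv}, there is an
expression $[\varphi]$ whose value on every list is $T_0$ if $\varphi$ holds and $F_0$ otherwise.
So $([\varphi]\wedge A)\vee([\text{not }\varphi]\wedge A')$ expresses a definition by cases. For a
computable function $f$, the expression $\exists y\,([y=f(\bar x)]\wedge A(y))$ expresses
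$A(f(\bar x))$. Both statements hold up to $\equiv$ in every closed instance.

Fix a computable bijection $\#$ onto $U$ from the set of expressions that have no predicate
constants and no free individual variables. Using $\fix$ and a finite case distinction on the
code, we obtain $\ev\in\Lambda$ such that, for all $N\in\Lambda$,
\[
\begin{array}{lcl}
\ev\ \#Q\ N&\equiv&N\ \#Q\\
\ev\ \#(E\,E')\ N&\equiv&(\ev\ \#E\ N)\,(\ev\ \#E'\ N)\\
\ev\ \#(E\,t)\ N&\equiv&(\ev\ \#E\ N)\,t\\
\ev\ \#(\lambda x.E)\ N&\equiv&\lambda y.\ \ev\ \#(E[y/x])\ N\\
\ev\ \#(\lambda Q.E)\ N&\equiv&\lambda Z.\ \ev\ \#E\
   (\lambda y.\,\text{if }y=\#Q\text{ then }Z\text{ else }N\,y).
\end{array}
\]
In the fourth line, $\#(E[y/x])$ is a computable function of the given code and of the value of
$y$. The quantifiers are treated as in the last two lines, with $\exists$ in place of the outer
$\lambda$. Each of $\wedge$, $\vee$, $\n$ and $\succ$ is applied to the results of $\ev$ on the
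operands. The expressions $\ctrue$, $\cfalse$ and $t\approx t'$ are returned unchanged.

We claim that $\ev\,\#E\,N$ has the extension of $E$ with every free variable $Q$ replaced by
$N\,\#Q$. This follows by induction on the size of $E$, where a first-order term has size one. For
a binder, instantiate the bound variable on both sides by an arbitrary argument, and use the
induction hypothesis and Theorem~\ref{ext}. The other cases follow directly from the same two
facts. Finally, let $\mathsf{eval}=\lambda x.\,\ev\,f(x)\,\cfalse$, where $f(\code E)=\#E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{definable}]
Write
\[
\mathit{apart}(Q,R)=\exists Z\,\big((Z\,Q\succ Z\,R)\vee(Z\,R\succ Z\,Q)\big).
\]
If $E$ and $E'$ differ on a list $\bar a$, the witness $Z=\lambda Q.\,Q\,\bar a$ makes
$\mathit{apart}(E,E')$ true. If $E\equiv E'$, then $v(Z\,E)=v(Z\,E')$ for all $Z$ by
Theorem~\ref{ext}, so no instance is true. The instance
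$Z=\lambda Q.\,\fix(\lambda R.\n R)$ has the value $0$. So in this case
$\mathit{apart}(E,E')$ has the value $0$.

Now put
\[
\begin{array}{lcl}
\mathit{yes}(Q)&=&\n\exists x\,\big(\n\mathit{apart}(Q,\mathsf{eval}\,x)\wedge\n(S\,x)\big)\\
\mathit{no}(Q)&=&\n\exists x\,\big(\n\mathit{apart}(Q,\mathsf{eval}\,x)\wedge S\,x\big)\\
S^*&=&\lambda Q.\,(\mathit{yes}(Q)\succ\mathit{no}(Q)).
\end{array}
\]
Fix $E$, and consider the conjunction in $\mathit{yes}(E)$ for $x=\code{E'}$. By
Lemma~\ref{eval}, it is false if $E'\not\equiv E$. If $E'\equiv E$, its first conjunct is $0$, and
$S\,\code{E'}$ has the same collapse as $S\,\code E$. The conjunction is then false if
$S\,\code E$ is true, and $0$ otherwise. Since $\kappa=\omega_1$, a countable supremum of false
values is false. Hence $\mathit{yes}(E)$ is true if $S\,\code E$ is true, and has the value $0$
otherwise.

In the same way, $\mathit{no}(E)$ is true if $S\,\code E$ is false, and has the value $0$
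otherwise. By the definition of $\succ$, the expression $S^*E$ is true, false or undefined exactly
when $S\,\code E$ is.
\end{proof}

\end{document}
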